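# The turnpike property in convex eigenvalue optimization on lattices, and the dimensions in which it can fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of keeping the largest eigenvalue of a Hermitian matrix below a given level at minimal cost. The matrix is assembled from identical finite-range elements on a domain in $\mathbb Z^d$ and depends affinely on parameters in a compact convex set. The cost is strongly convex. Under a strict feasibility condition, we prove that the optimal parameters are close in mean square to the solution of a static problem. For $d\le2$ they approach it at every site far from the boundary. For every $d\ge3$ this pointwise turnpike property can fail. For real scalar problems with a regular static optimum and a nondegenerate band edge, it holds up to $d=6$, with an inverse-square error. Finally, we pose the eigenvalue problem of the ribosome flow model on signed weighted graphs that contain a large lattice cube on which the normalized optimal rates are bounded. For this class the pointwise turnpike property holds if and only if $d\le6$.

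## I. Introduction

Many design problems ask for a small eigenvalue at a limited cost [3]. When the matrix describes a large array of identical cells, a natural shortcut is to optimize one cell of the infinite periodic array and repeat it. We ask whether the true optimizer looks like this away from the boundary.

A positive answer is a spatial form of the turnpike property of optimal control, which is usually derived from strict dissipativity [4] or from hyperbolicity of the optimality system [5]. Kaminer, Kriecherbauer, Grüne and Margaliot [1] brought this property into eigenvalue optimization. They minimized the Perron root of the tridiagonal matrix of the ribosome flow model (RFM) under a budget on the rates, and proved that the optimal rates approach a constant exponentially fast. Massas et al. [2] extended this to several chains with a common budget. The argument relies on a positive eigenvector and an explicit planar recursion. General theorems on decay of sensitivity [6] need smooth local constraints with uniformly independent gradients, and an eigenvalue constraint is not of this type.

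This paper determines how far the phenomenon extends. We consider translation-invariant, finite-range, affine Hermitian problems with a compact convex parameter set, a strongly convex cost and strict feasibility.

1. All these problems have a mean-square turnpike. For $d\le2$ they all have a pointwise turnpike. No positivity, eigenvalue simplicity or hyperbolicity is needed (Theorem 1).
2. For every $d\ge3$ some such problem has no pointwise turnpike (Theorem 2).
3. Real scalar problems with a regular static optimum and a nondegenerate band edge have a pointwise turnpike for $d\le6$. The error is $O(R^{-2})$ at distance $R$ from the boundary (Theorem 3).
4. The same estimate holds for the problem of [1] on any signed weighted graph that contains a lattice cube with bounded normalized optimal rates. For $d\ge7$, such a graph can force a defect of fixed size at the center of an arbitrarily large cube (Theorem 4).

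Several ideas come from earlier work. We view a semidefinite multiplier as a family of vectors, as in [8], and localize it with the IMS formula [7]. The example in dimension three adapts Schwartz's counterexample to spectral synthesis [9]. Dimension seven is the known threshold for singular minimizing harmonic maps into high-dimensional spheres [12], [13].

The closest results to Theorems 3 and 4 are those of Karpukhin and Stern [10] and Vinokurov [11]. They relate optimal densities for Laplace eigenvalues on a manifold to harmonic maps, and [11] proves smoothness up to dimension six and gives singular optimizers beyond it. Our contribution here is to derive harmonic maps as limits of general lattice multipliers, and to carry both regularity and singularity back to individual matrix entries. For this we use a compactness iteration in the style of [15], the conservation law of [16], and a Hardy inequality argument related to [13], [14].

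Section II poses the problems, Section III states the results, and Section IV proves them. Section V gives two explicit examples, and Section VI discusses the mechanism and open questions.

We write $\sigma(T)$ for the largest eigenvalue of a Hermitian matrix $T$. The vectors $e_i$ form the standard basis of $\mathbb Z^d$. We set $Q_r(x):=\{y\in\mathbb Z^d: |y-x|_\infty\le r\}$ and $Q_r:=Q_r(0)$. On the lattice, $\nabla$ denotes nearest-neighbor differences. The positive constants $c,C$ may change from line to line.

## II. Eigenvalue optimization problems

### A. A general problem on a lattice

Fix a finite set $N\subset\mathbb Z^d$ with $0\in N$, a compact convex set $U\subset\mathbb R^p$, and a continuous, strongly convex $f:U\to\mathbb R$. Let
$$h(v)=h^0+\sum_{j=1}^p v_jh^j,$$
where the $h^j$ are Hermitian matrices with $m\times m$ blocks indexed by $N\times N$. Let $h_x(v)$ be the translate of $h(v)$ to $x+N$. For $u:\mathbb Z^d\to U$ put $H(u):=\sum_xh_x(u_x)$. Let $H_\Lambda(u)$ be its principal submatrix indexed by $\Lambda+N$.

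**Problem 1.** Given a level $s$, a finite set $\Lambda\subset\mathbb Z^d$ and boundary data $(u_x)_{x\notin\Lambda}$, choose $u_x\in U$, $x\in\Lambda$, to minimize $\sum_{x\in\Lambda}f(u_x)$ subject to $\sigma(H_\Lambda(u))\le s$.

A constant design $u\equiv v$ has the symbol $\hat H(v,k):=\sum_{y,y'\in N}h(v)_{yy'}e^{\mathrm ik\cdot(y'-y)}$, where $k\in[-\pi,\pi]^d$. The *static problem* is
$$\min\{f(v): v\in U,\ \sigma(\hat H(v,k))\le s\text{ for all }k\}.\tag{1}$$

**Assumption 1** (strict feasibility). There are $u^\circ\in U$ and $\delta>0$ with $\sigma(\hat H(u^\circ,k))\le s-\delta$ for all $k$.

We call boundary data *admissible* if filling $\Lambda$ with $u^\circ$ gives $\sigma(H_\Lambda(u))\le s-\delta$. Then Problem 1 and (1) have unique solutions, denoted $\bar u$ and $u^*$.

**Remark 1.** Suppose instead that $\bar u$ minimizes $\sigma(H_\Lambda(u))$ under a budget on $\sum f(u_x)$, and let $s$ be the optimal value. If Assumption 1 and admissibility hold at this level, then $\bar u$ solves Problem 1. Otherwise a cheaper feasible design, mixed with a small amount of $u^\circ$, would meet the budget with a smaller eigenvalue.

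Some of our results need more structure.

**Assumption 2** (regularity). The element $h$ is real and $m=1$. The point $u^*$ is interior to $U$, the cost $f$ is $C^3$ near $u^*$, and $\nabla f(u^*)\neq0$. Moreover, $s-\hat H(u^*,k)\ge c|k|^2$ on $[-\pi,\pi]^d$.

**Example 1.** Take $N=\{0,e_1,\dots,e_d\}$ and $U=[\eta,1/\eta]^d$, with $\eta>0$ small. Let $h(\omega)$ have the entries $\omega_i$ at $(0,e_i)$ and $(e_i,0)$, and let $f(\omega)=\sum_i\omega_i^{-2}$ and $s=2d$. Then $\hat H(\omega,k)=2\sum_i\omega_i\cos k_i$ and $u^*=(1,\dots,1)$, and both assumptions hold. For $d=1$, $\Lambda=\{0,\dots,n\}$ and $\lambda=\omega^{-2}$, this is the problem of [1] up to scaling.

### B. The RFM problem on a graph

Boundary data in Problem 1 act locally. The next problem allows arbitrary surroundings. Let $A\ne0$ be a finite real symmetric matrix with zero diagonal. We view it as a signed weighted graph with edge set $E$, and put $B(\lambda)_{xy}:=A_{xy}\lambda_{xy}^{-1/2}$ on the edges and zero elsewhere.

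**Problem 2.** Find $\lambda\in\mathbb R_{>0}^E$ that minimizes $\sigma(B(\lambda))$ subject to $\sum_{e\in E}\lambda_e\le|E|$.

A minimizer $\bar\lambda$ exists because $\sigma(B)\ge|B_{xy}|$. It is unique because, in the variables $\lambda_e^{-1/2}$, the objective is convex and homogeneous and the budget is strictly convex. Let $\bar\sigma$ be the optimal value.

We say that $A$ *contains* $Q_R$ if, after labeling some vertices by points of $\mathbb Z^d$, its rows indexed by $Q_R$ are those of the adjacency matrix of $\mathbb Z^d$. The candidate turnpike value is then $\lambda^*:=(2d/\bar\sigma)^2$. For $d=1$ this is the value $4/\bar\sigma^2$ of [1].

## III. Main results

Let $R(x)$ be the $\ell^\infty$ distance from $x\in\Lambda$ to $\mathbb Z^d\setminus\Lambda$. Let $\partial\Lambda$ be the set of sites of $\Lambda$ with a neighbor outside $\Lambda$. The *pointwise turnpike property* means that $\bar u_x\to u^*$ as $R(x)\to\infty$, uniformly in $\Lambda$ and in the admissible boundary data.

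**Theorem 1.** Under Assumption 1 there is a constant $C$, depending only on $d,N,h,U,f,\delta$, with the following property. For every $\Lambda$, all admissible boundary data and every $x\in\Lambda$, with $R=R(x)$,
$$\sum_{y\in\Lambda}|\bar u_y-u^*|^2\le C|\partial\Lambda|,\qquad \frac1{|Q_{R/2}|}\sum_{y\in Q_{R/2}(x)}|\bar u_y-u^*|^2\le\frac C{R^2}.$$
Furthermore,
$$|\bar u_x-u^*|\le CR^{-1/2}\ \text{ if }d=1,\qquad |\bar u_x-u^*|\le C(\ln(1+R))^{-1/2}\ \text{ if }d=2.$$

**Theorem 2.** For every $d\ge3$ there is an instance of Problem 1 that satisfies Assumption 1 and has the following property. Every cube $\Lambda=Q_R$, $R\ge1$, has admissible boundary data for which $|\bar u_0-u^*|\ge c$, with $c>0$ independent of $R$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $d\le6$. Then
$$|\bar u_x-u^*|\le C\,R(x)^{-2}\quad\text{for all }x\in\Lambda,$$
with $C$ independent of $\Lambda$ and of the admissible boundary data.

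**Theorem 4.** Consider Problem 2 for graphs that contain $Q_R$, $R\geq1$, and satisfy
$$\bar\lambda_e\le M\lambda^*\quad\text{for all edges }e\text{ that meet }Q_R.\tag{2}$$

(a) If $d\le6$, then $|\bar\lambda_e/\lambda^*-1|\le C(d,M)R^{-2}$ for every edge $e$ at the origin.

(b) If $d\ge7$, there is $c>0$ such that for every $R$ some such graph, with $M=1$, has $\bar\lambda_e\le(1-c)\lambda^*$ for an edge $e$ at the origin.

Condition (2) always holds with $M=\big(\frac1{2d}\max_x\sum_y|A_{xy}|^{2/3}\big)^2$.

We note three consequences.

First, Theorems 1 and 2 show that the pointwise turnpike property holds for the whole class defined by Assumption 1 if and only if $d\le2$.

Second, on an interval at most $C/\varepsilon^2$ optimal parameters differ from $u^*$ by more than $\varepsilon$, and they lie within $C/\varepsilon^2$ of the ends. This is the form of the turnpike property used in [4] and [1], here for block-banded matrices with arbitrary signs and multiple eigenvalues.

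Third, for $d\le6$, the normalized optimal rates deep inside a lattice region of a signed graph of bounded degree with unit weights are determined up to $O(R^{-2})$, whatever the rest of the graph is. Example 3 shows that this order cannot be improved.

## IV. Proofs

### A. Optimality conditions

Let $\mathcal H=\ell^2$, taken real when $h$ is real. A function $\psi:\mathbb Z^d\to\mathcal H^m$ has components $\psi^a$, $a\in\mathbb N$. Matrices act on each component, and inner products are summed over $a$. Put
$$S(u):=sI-H(u),\qquad\rho_x(\psi):=(\langle\psi,h^j_x\psi\rangle)_{j=1}^p,\qquad\Gamma(\rho):=\arg\min_{v\in U}\,(f(v)+v\cdot\rho).$$
Strong convexity gives
$$(\Gamma(\rho)-\Gamma(\rho'))\cdot(\rho-\rho')\le-c\,|\Gamma(\rho)-\Gamma(\rho')|^2,\tag{3}$$
so $\Gamma$ is Lipschitz.

For a finite-range Hermitian $T$ and a real $\chi$ with $\chi\phi$ finitely supported, expanding $(\chi_y-\chi_{y'})^2$ gives the IMS formula
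$$\langle\chi\phi,T\chi\phi\rangle=\operatorname{Re}\langle\chi^2\phi,T\phi\rangle-\frac12\sum_{y,y'}(\chi_y-\chi_{y'})^2\langle\phi_y,T_{yy'}\phi_{y'}\rangle.\tag{4}$$

We call $(u,\psi)$ an *extremal on $\Omega$ with bound $M_0$* if $|\psi|\le M_0$ and

- (E1) $S(u)\psi=0$ on $\Omega$;
- (E2) $\langle\phi,S(u)\phi\rangle\ge0$ for all $\phi$ with finite support in $\Omega$;
- (E3) $u_x=\Gamma(\rho_x(\psi))$ whenever $x+N$ meets $\Omega$.

Write $S^*$ for $S(u)$ with $u\equiv u^*$, and $\hat S^*(k)$ for its symbol.

**Lemma 1.** In the setting of Theorem 1 there are $\psi$ and $\psi^*$ such that $(\bar u,\psi)$ is an extremal on $\Lambda^\circ:=\{y:y-N\subset\Lambda\}$ and $(u^*,\psi^*)$ is an extremal on $\mathbb Z^d$. Their bound depends only on $d,N,h,U,f,\delta$.

*Proof.* By strict feasibility, Problem 1 has a Lagrange multiplier $Z\succeq0$ [18, Ch. 8]. Write $Z=\sum_a\psi^a(\psi^a)^\dagger$ and extend $\psi$ by zero. Complementarity gives $S(\bar u)\psi=0$ on $\Lambda+N$. Minimizing the Lagrangian gives $\bar u_x=\Gamma(\rho_x(\psi))$ on $\Lambda$.

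To bound $\psi$ at a site $y_0$, let $\chi_y=e^{-\kappa|y-y_0|}$ with $0<\kappa<1$, and let $X=\sum\chi^2|\psi|^2$. We test the admissibility inequality with $\chi\psi$ and use (4):
$$\delta X\le\langle\chi\psi,S(\bar u)\chi\psi\rangle+\sum_{x\in\Lambda}\langle\chi\psi,(h_x(\bar u_x)-h_x(u^\circ))\chi\psi\rangle\le C\kappa X+\sum_{x\in\Lambda}\chi_x^2(\bar u_x-u^\circ)\cdot\rho_x(\psi).$$
By the definition of $\Gamma$, $(\bar u_x-u^\circ)\cdot\rho_x(\psi)\le f(u^\circ)-f(\bar u_x)\le C$. A small fixed $\kappa$ therefore gives $|\psi_{y_0}|^2\le X\le C$.

The constraint in (1) takes values in the continuous Hermitian matrix functions on the torus, so its multiplier is a positive semidefinite matrix measure $\mu$. It satisfies $\hat S^*\,d\mu=0$, and $u^*$ minimizes $f(v)+\int\operatorname{tr}(\hat H(v,k)\,d\mu)$. Comparison with $u^\circ$ bounds the total trace of $\mu$ by $C/\delta$. Factor the positive semidefinite kernel $\int e^{\mathrm ik\cdot(y-y')}d\mu$ as we factored $Z$. The resulting $\psi^*$ satisfies $S^*\psi^*=0$ and $\langle\psi^*,h_x(v)\psi^*\rangle=\int\operatorname{tr}(\hat H(v,k)\,d\mu)$, which gives (E3). ∎

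### B. Proof of Theorem 1

In error terms, expressions such as $|\phi|$ and $|\nabla\chi|$ at a site denote maxima over a cube of fixed size around it. This size depends only on $N$. For an extremal $(u,\psi)$ we write
$$w:=u-u^*,\qquad S:=S(u),\qquad g_x:=h_x(u_x)-h_x(u^*),\qquad G:=S^*-S=\sum_xg_x.$$

**Lemma 2.** Let $(u,\psi)$ and $(u^*,\psi^*)$ be extremals on $\Omega$ with bound $M_0$, and put $\phi=\psi-\psi^*$. For every real $\chi$ with finite support in $\Omega$,
$$\langle\chi\phi,S^*\chi\phi\rangle+\sum_x\chi_x^2|w_x|^2\le C\sum|\nabla\chi|^2|\phi|^2.\tag{5}$$

*Proof.* By (E1), $S^*\phi=G\psi$ and $S\phi=G\psi^*$ on $\Omega$. Hence (4) gives
$$\langle\chi\phi,(S^*+S)\chi\phi\rangle\le\operatorname{Re}\sum_x\langle\chi^2\phi,g_x(\psi+\psi^*)\rangle+C\sum|\nabla\chi|^2|\phi|^2.$$
In the term with index $x$, replace $\chi^2$ by the constant $\chi_x^2$. By (E3) and (3), the term becomes
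$$\chi_x^2\,w_x\cdot(\rho_x(\psi)-\rho_x(\psi^*))\le-c\chi_x^2|w_x|^2.$$
The replacement error vanishes unless $x+N$ meets $\Omega$, and it is at most $C|w_x|\,|\nabla\chi|\,(|\chi_x|+|\nabla\chi|)\,|\phi|$. Since $\Gamma$ is Lipschitz, $|w_x|\le C|\phi|$. By Young's inequality the error is therefore at most $\frac c2\chi_x^2|w_x|^2+C|\nabla\chi|^2|\phi|^2$. Finally, $\langle\chi\phi,S\chi\phi\rangle\ge0$ by (E2). ∎

Lemmas 1 and 2 give
$$\sum_y\chi_y^2|\bar u_y-u^*|^2\le C\sum|\nabla\chi|^2\quad\text{for all }\chi\text{ supported in }\Lambda^\circ.\tag{6}$$
The indicator of $\Lambda^\circ$ yields the first bound of Theorem 1, since $|\Lambda\setminus\Lambda^\circ|\le C|\partial\Lambda|$.

For the other bounds we may assume that $R$ is large, because $U$ is compact. A cutoff that equals one on $Q_{R/2}(x)$ and has slope $O(1/R)$ satisfies $\sum|\nabla\chi|^2\le CR^{d-2}$. This gives the mean-square bound and the case $d=1$. For $d=2$ take
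$$\chi_y=\Big(1-\frac{\ln(1+|y-x|_\infty)}{\ln(R/2)}\Big)_+,$$
for which $\sum|\nabla\chi|^2\le C/\ln R$. ∎

### C. Proof of Theorem 2

Let $(Pu)_y:=\sum_{i=1}^3(u_{y+e_i}+u_{y-e_i})$. Take
$$N=\{0,\pm e_1,\pm e_2,\pm e_3\},\quad U=[-1,1],\quad f(v)=\tfrac12(v-1)^2,\quad H(u)=\operatorname{diag}(Pu),\quad s=0.$$
The symbol is $6v$, so $u^*=0$. Assumption 1 holds with $u^\circ=-1$ and $\delta=1/2$.

Consider the surface $\cos k_1+\cos k_2+\cos k_3=0$ at the point $(2\pi/3,2\pi/3,0)$. Its normal is parallel to $(1,1,0)$. The Hessian of the defining function restricts to $\operatorname{diag}(1/2,-1)$ on the tangent plane, so the Gauss curvature is nonzero.

Let $\mu\ne0$ be a smooth nonnegative density on the surface, supported near this point. The Fourier transform of a smooth compactly supported density on a surface in $\mathbb R^3$ with nonzero Gauss curvature is $O(|x|^{-1})$ [17, Ch. VIII, §3]. Hence, with
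$$\gamma_x:=\int\sin(k_1x_1+k_2x_2+k_3x_3)\,d\mu(k),$$
the function $\beta_x:=x_1\gamma_x$ is bounded on $\mathbb Z^d$. Since $P\gamma=0$,
$$(P\beta)_x=\gamma_{x+e_1}-\gamma_{x-e_1},\qquad P^2\beta=0,\qquad(P\beta)_0=2\int\sin k_1\,d\mu>0.$$

Fix $\epsilon>0$ so small that $\tilde u:=\epsilon P\beta$ satisfies $|\tilde u|\le1/10$ and that $\zeta:=\frac16-\epsilon\beta\ge0$. Use $\tilde u$ as boundary data for $\Lambda=Q_R$. These data are admissible. Indeed, for $y\in\Lambda+N$ at least one of the six terms of $(Pu)_y$ comes from $\Lambda$, so filling $\Lambda$ with $-1$ gives $(Pu)_y\le-1/2$.

The design $\tilde u$ is feasible, because $P\tilde u=0$. It also satisfies $f'(\tilde u)=-P\zeta$. For any feasible $u$ with the same boundary data, convexity gives
$$\sum_{x\in\Lambda}(f(u_x)-f(\tilde u_x))\ge-\langle P\zeta,u-\tilde u\rangle=-\sum_{y\in\Lambda+N}\zeta_y(Pu)_y\ge0.$$
Thus $\bar u=\tilde u$ for every $R$, and $\bar u_0=\epsilon(P\beta)_0>0$. ∎

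### D. Extremals with small oscillation

In this subsection and the next, Assumptions 1 and 2 hold and all extremals have a fixed bound $M_0$.

The measure $\mu$ of Lemma 1 is concentrated at $k=0$, and it is nonzero because $\nabla f(u^*)\ne0$. Thus $S^*1=0$. After multiplying $f$ by a constant, every constant unit vector $\nu\in\mathcal H$ is a valid choice of $\psi^*$. Put
$$\rho^*:=\rho_x(\nu)=-\nabla f(u^*)\ne0,\qquad F:=\nabla^2f(u^*)\succ0,\qquad K:=-\frac12\sum_yS^*_{0y}\,yy^\top\succ0,$$
so that $\hat S^*(k)=k^\top Kk+O(|k|^4)$. Let
$$q:=|\nabla\psi|^2+|w|^2,\qquad D(x,r):=\min_{|\nu|=1}\ r^{-d}\sum_{Q_r(x)}|\psi-\nu|^2,$$
where $q$ is formed with local maxima.

We record three facts about an extremal on $Q_r(x)$ with $r$ large. First, $\hat S^*\ge c|k|^2$ and (5) give
$$r^{2-d}\sum_{Q_{r/2}(x)}q\le CD(x,r)\le C.\tag{7}$$

Second, for $y,y'$ at bounded distance,
$$\rho_y-\rho^*=-Fw_y+O(|w_y|^2),\qquad|\langle\psi_y,\psi_{y'}\rangle-1|\le C\sqrt{q_y}.\tag{8}$$
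For small $w_y$ the first relation follows from $\rho_y=-\nabla f(u_y)$, and otherwise it follows from boundedness. The second follows from the first, because $\rho_y-\rho^*=(|\psi_y|^2-1)\rho^*+O(|\nabla\psi|)$.

Third, (E1) and the symmetry of $S$ give a conservation law. For all components $a,b$ and all $\chi$ supported in $Q_r(x)$,
$$\sum_{y,y'}S_{yy'}(\chi_y-\chi_{y'})\big[\psi^a_y(\psi^b_{y'}-\psi^b_y)-\psi^b_y(\psi^a_{y'}-\psi^a_y)\big]=0.\tag{9}$$

We rescale lattice functions as $\xi\mapsto\psi(r\xi)$, using multilinear interpolation. We also need a form of Rellich's theorem: a sequence of $\mathcal H$-valued maps bounded in $H^1_{\rm loc}$ has a subsequence that converges in $L^2_{\rm loc}$, after each map is composed with a linear isometry.

To see this, enumerate the dyadic cubes. By the Gram–Schmidt process, choose the isometries so that, for each $l$, the averages over the first $l$ cubes lie in a finite-dimensional subspace that is the same for all maps. The Poincaré inequality then gives total boundedness. The image of one unit vector may be prescribed as well. Isometries map extremals to extremals, so we suppress them.

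**Lemma 3.** There are $\varepsilon,r_0>0$ such that every extremal on $Q_r(x)$ with $r\ge r_0$ and $D(x,r)\le\varepsilon$ satisfies
$$|\nabla\psi|\le C/r\quad\text{and}\quad|w|\le C/r^2\quad\text{on }Q_{r/64}(x).$$

*Proof.* *Step 1: decay of the oscillation.* We claim that for some $\theta\in(0,1/4)$,
$$D(y,\theta t)\le\theta^{3/2}D(y,t)\tag{10}$$
for every extremal on $Q_t(y)$ with $t$ large enough and $D(y,t)$ small enough.

Suppose that this fails for a given $\theta$. Then there are extremals that violate (10) with $y=0$, $t_j\to\infty$ and $0<\epsilon_j^2:=D(0,t_j)\to0$. We may assume that the minimizing $\nu$ is the first basis vector of $\mathcal H$. By (7), the maps $W_j(\xi):=(\psi(t_j\xi)-\nu)/\epsilon_j$ are bounded in $H^1$ on $|\xi|_\infty<1/3$. A subsequence converges to some $W$, strongly in $L^2_{\rm loc}$ and weakly in $H^1$.

The first component satisfies $2W_j^1=(|\psi|^2-1)/\epsilon_j-\epsilon_j|W_j|^2$. By (7) and (8) this tends to zero in $L^1$, so $W^1=0$.

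Next apply (9) with $a=1$, $b\ge2$ and a rescaled smooth test function, and multiply by $t_j^{2-d}/\epsilon_j$. The bounded coefficients $S_{yy'}\psi^1_y$ and $S_{yy'}\psi^b_y$ converge in $L^2$ to $S^*_{yy'}$ and $0$, and the difference quotients converge weakly. In the limit, $\operatorname{div}(K\nabla W^b)=0$.

Interior estimates, summed over $b$, give $|W(\xi)-W(0)|\le C|\xi|$ for $|\xi|_\infty\le1/4$. Since $W(0)\perp\nu$, the vector $\nu+\epsilon_jW(0)$ is within $O(\epsilon_j^2)$ of a unit vector. Hence $\limsup D(0,\theta t_j)/\epsilon_j^2\le C\theta^2$, with $C$ independent of $\theta$. For small $\theta$ this is a contradiction, which proves (10).

For $y\in Q_{r/2}(x)$ we have $D(y,r/2)\le2^d\varepsilon$. Iterating (10) down to a bounded scale and using (7), we obtain
$$\sum_{Q_t(y)\cap Q_{r/4}(x)}q\le C\,t^{d-2}(t/r)^{3/2}\quad\text{for all }y\text{ and }1\le t\le r.\tag{11}$$

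*Step 2: the length of $\psi$.* Put $\alpha:=|\psi|^2-1$, so that
$$\langle\psi_y,\psi_{y'}\rangle=1+\tfrac12(\alpha_y+\alpha_{y'})-\tfrac12|\psi_y-\psi_{y'}|^2.$$
Define the convolution operator $L$ by $(L\alpha)^j_y:=\langle1,h_y^j\alpha\rangle$. Then $\rho-\rho^*=L\alpha+O(q)$ and $G1=L^\top w$. By (8), $w=-F^{-1}L\alpha+O(q)$.

Take the inner product of $(S^*-G)\psi=0$ with $\psi$ at each site. Using (8), this gives $\frac12S^*\alpha-L^\top w=O(q)$. Therefore
$$\big(\tfrac12S^*+L^\top F^{-1}L\big)\alpha=O(q).\tag{12}$$
The symbol of this operator is a trigonometric polynomial. It is positive for $k\ne0$, and at $k=0$ it equals $\rho^*\cdot F^{-1}\rho^*>0$. Its inverse thus has an exponentially decaying kernel. Applying this to $\alpha$ cut off outside $Q_{r/4}(x)$ gives
$$|w_y|\le C\sum_{y'\in Q_{r/4}(x)}e^{-c|y-y'|}q_{y'}+Ce^{-cr},\qquad y\in Q_{r/8}(x).\tag{13}$$
In particular, (11) also holds with $|w|$ in place of $q$ and $Q_{r/8}(x)$ in place of $Q_{r/4}(x)$.

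*Step 3: the gradient.* There are kernels $E_i$ with $|E_i(y)|\le C(1+|y|)^{1-d}$ such that $\nabla_i\phi=E_i*S^*\phi$ for finitely supported $\phi$. For $d\ge2$, $E_i$ has the symbol $(e^{\mathrm ik_i}-1)/\hat S^*(k)$, whose derivatives of order $j$ are $O(|k|^{-1-j})$. In a smooth dyadic decomposition, the piece with $|k|\approx2^{-l}$ contributes $O(2^{-l(d-1)}(1+2^{-l}|y|)^{-d})$, and summing over $l$ gives the bound. For $d=1$, $\hat S^*$ is $|e^{\mathrm ik}-1|^2$ times a positive trigonometric polynomial, so $E_1$ is a step function convolved with a summable kernel.

Let $\chi$ be a smooth cutoff that equals one on $Q_{r/16}(x)$ and is supported in $Q_{r/8}(x)$. Since $S^*\psi=G\psi$ and $S^*\chi=O(r^{-2})$,
$$|S^*(\chi\psi)|\le C\chi|w|+C(r^{-1}|\nabla\psi|+r^{-2}),$$
where the last term occurs only where $\chi$ varies. By (7), that term contributes $O(1/r)$ to $\nabla\psi$ on $Q_{r/32}(x)$. By Step 2, the first term contributes at most
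$$C\sum_{t\le r\text{ dyadic}}t^{1-d}\,t^{d-2}(t/r)^{3/2}\le C/r.$$
Thus $|\nabla\psi|\le C/r$ there. Step 2 also gives $|w|\le Cr^{-3/2}$, so $q\le Cr^{-2}$ on $Q_{r/40}(x)$. A second use of (13) completes the proof. ∎

### E. Scaling limits

Let $\mathcal L$ be the set of $L^2_{\rm loc}(\mathbb R^d;\mathcal H)$ limits of maps $\psi(r_j\xi)$, for extremals on $Q_{R_j}$ with $r_j\to\infty$ and $R_j/r_j\to\infty$. By (7), every such sequence has a convergent subsequence, and $\mathcal L$ is bounded in $H^1_{\rm loc}$. It is closed under translations, dilations and isometries of $\mathcal H$. By a diagonal argument it is also closed under $L^2_{\rm loc}$ limits.

For $\Psi\in\mathcal L$, define $D_\Psi(\xi,t)$ like $D$, with an integral in place of the sum. Call $\xi$ *singular* if $D_\Psi(\xi,t)\ge\varepsilon$ for all $t>0$. By Lemma 3, $\Psi$ is Lipschitz near every other point. We now change coordinates linearly in $\mathbb R^d$ so that $K=I$.

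**Lemma 4.** Every $\Psi\in\mathcal L$ satisfies $|\Psi|=1$, solves $-\Delta\Psi=|\nabla\Psi|^2\Psi$ weakly, and obeys
$$\int|\nabla\Psi|^2\chi^2\le\int|\nabla\chi|^2\quad\text{for all }\chi\in C_c^\infty(\mathbb R^d).\tag{14}$$

*Proof.* The first claim follows from (7) and (8). Passing to the limit in (9) as in Step 1 above gives $\operatorname{div}(\Psi^a\nabla\Psi^b-\Psi^b\nabla\Psi^a)=0$. Testing this with $\chi\Psi^a$ and summing over $a$ gives the equation.

For (14), sample $\chi$ on the lattice at scale $r=r_j$. By (8), (7) and (3),
$$\begin{aligned}\langle\chi\psi,G\chi\psi\rangle-\langle\chi,G\chi\rangle&=\sum_x\sum_{y,y'}\chi_y\chi_{y'}(g_x)_{yy'}(\langle\psi_y,\psi_{y'}\rangle-1)\\&=\sum_x\chi_x^2\,w_x\cdot(\rho_x-\rho^*)+O(r^{d-3})\le Cr^{d-3}.\end{aligned}$$
Also $\langle\chi,G\chi\rangle\le\langle\chi,S^*\chi\rangle$ by (E2). Hence
$$\langle\chi\psi,S^*\chi\psi\rangle\le\langle\chi\psi,S\chi\psi\rangle+\langle\chi,S^*\chi\rangle+Cr^{d-3}.$$

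Multiply by $r^{2-d}$. By (4), (E1), (7) and (8), each of the first two terms on the right tends to $\int|\nabla\chi|^2$. By Fatou's lemma in Fourier space, the lower limit of the left side is at least
$$\int|\nabla(\chi\Psi)|^2=\int\chi^2|\nabla\Psi|^2+\int|\nabla\chi|^2.$$
This proves (14). ∎

The next lemma is a version of the regularity theorems in [12] and [11]. We include the proof in the form needed here.

**Lemma 5.** If $d\le6$, no element of $\mathcal L$ has a singular point.

*Proof.* For $d\le2$, the Poincaré inequality and $\Psi\in H^1_{\rm loc}$ give $D_\Psi(\xi,t)\to0$ as $t\to0$. Let $d\ge3$.

If a unit-valued $\Psi'\in H^1_{\rm loc}$ agrees with $\Psi$ outside a ball, Lemma 4 gives
$$\int\big(|\nabla\Psi'|^2-|\nabla\Psi|^2\big)=\int\big(|\nabla(\Psi'-\Psi)|^2-|\nabla\Psi|^2|\Psi'-\Psi|^2\big)\ge0.$$
So $\Psi$ minimizes the Dirichlet energy. Comparing it on the ball $B_t$ with the radially constant extension of its boundary values yields
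$$\frac{d}{dt}\Big(t^{2-d}\int_{B_t}|\nabla\Psi|^2\Big)\ge t^{2-d}\int_{\partial B_t}|\partial_r\Psi|^2.$$
Thus $|\xi|^{2-d}|\partial_r\Psi|^2$ is integrable near the origin, and likewise around any other center $\xi_0$. Every limit of $\Psi(\xi_0+t_j\,\cdot)$ with $t_j\to0$ is therefore homogeneous of degree zero. It belongs to $\mathcal L$, and it is singular at $0$ if $\Psi$ is singular at $\xi_0$.

Suppose that singular points exist. Among the homogeneous elements of $\mathcal L$ that are singular at $0$, choose $\Psi$ invariant under translations along a subspace $T$ of maximal dimension. It has no singular point $\xi_0\notin T$, because a blow-up there would be invariant along $T+\mathbb R\xi_0$. Hence $\Psi$ is locally Lipschitz off $T$. It is then smooth there by Schauder estimates, which hold for $\mathcal H$-valued maps.

Let $\Theta$ be the restriction of $\Psi$ to the unit sphere $\mathbb S^l$ of $T^\perp$. It is nonconstant, and $\Psi\in H^1_{\rm loc}$ forces $l\ge2$. Put $g=|\nabla\Theta|$.

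Write a point of $T^\perp$ as $t\vartheta$ with $\vartheta\in\mathbb S^l$. In (14), take $t^{-(l-1)/2}g(\vartheta)$ times slowly varying cutoffs in $\ln t$ and along $T$. In the limit we get
$$\int_{\mathbb S^l}g^4\le\int_{\mathbb S^l}|\nabla g|^2+\frac{(l-1)^2}4\int_{\mathbb S^l}g^2.\tag{15}$$

On the other hand, $|\Delta\Theta|=g^2$, and Bochner's formula gives
$$\int g^4=\int|\nabla^2\Theta|^2+(l-1)\int g^2.$$
The part of $\nabla^2\Theta$ parallel to $\Theta$ is an $l\times l$ matrix with trace $-g^2$, so its squared norm is at least $g^4/l$. The part orthogonal to $\Theta$ has norm at least $|\nabla g|$. Hence
$$\int g^4\ge\frac l{l-1}\int|\nabla g|^2+l\int g^2.$$
Together with (15) this gives $(l-1)^2\ge4l$. Thus $l\ge6$ and $d\ge7$, a contradiction. ∎

**Proposition 1.** If $d\le6$, every extremal on $Q_R$ with bound $M_0$ satisfies $|w_0|\le CR^{-2}$.

*Proof.* Otherwise there are extremals with $R_j^2|w_0|\to\infty$. Put $r_j=R_j^{1/2}|w_0|^{-1/4}$. Then $r_j$, $R_j/r_j$ and $r_j^2|w_0|$ all tend to infinity. By Lemma 3, for each $t>0$ we have $D(0,tr_j)>\varepsilon$ for large $j$. Any scaling limit is therefore singular at the origin, which contradicts Lemma 5. ∎

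Theorem 3 follows from Proposition 1 and Lemma 1. ∎

### F. Proof of Theorem 4(a)

Put $\omega_e:=(\bar\lambda_e/\lambda^*)^{-1/2}$ and $B_{xy}:=A_{xy}\omega_{xy}$. By homogeneity, $\omega$ is the unique minimizer of $\sum_e\omega_e^{-2}$ subject to $\sigma(B)\le2d$. This convex problem is strictly feasible. Its solution is therefore characterized by the existence of vectors $\psi_x\in\mathcal H$ with
$$B\preceq2dI,\qquad B\psi=2d\psi,\qquad B_{xy}\langle\psi_x,\psi_y\rangle=\omega_{xy}^{-2}\ \text{ on every edge}.\tag{16}$$

Taking the inner product of the middle equation with $\psi_x$ gives
$$2d|\psi_x|^2=\sum_y\omega_{xy}^{-2}=\sum_y|A_{xy}\langle\psi_x,\psi_y\rangle|^{2/3}.\tag{17}$$
At a maximum of $|\psi|$, this yields $\max|\psi|^{2/3}\le\frac1{2d}\max_x\sum_y|A_{xy}|^{2/3}$. On lattice edges $\omega^{-2}\le\max|\psi|^{4/3}$. This proves the last sentence of Theorem 4.

Now assume (2). Then $M^{-1/2}\le\omega_e\le2d$ on the edges that meet $Q_R$, and (17) gives $|\psi|^2\le M$ on $Q_R$. Choose $\eta$ in Example 1 small in terms of $d$ and $M$. By (16), $(\omega,\psi)$ defines an extremal for that example on $Q_{R-2}$. Proposition 1, applied at the origin and at its neighbors, proves (a). ∎

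### G. Proof of Theorem 4(b)

In Steps 1–3, functions on $\mathbb Z^d$ depend only on $x'=(x_1,\dots,x_7)$. Sums run over $x\in\mathbb Z^7\times\{0\}$ and over the edges $e=\{x,x+e_i\}$, $1\le i\le d$. Write
$$r=|x'|,\qquad n=x'/r,\qquad t_e=\langle\psi_x,\psi_{x+e_i}\rangle,\qquad(S(\omega)\phi)_x=2d\phi_x-\sum_{y\sim x}\omega_{xy}\phi_y.$$
We regard $\mathbb R^7$ as a subspace of $\mathcal H$. Recall that $|\nabla n|^2=6/r^2$ and $\Delta n=-6n/r^2$.

*Step 1: an approximate solution.* Let $Y$ be a smooth tangent field and $\gamma$ a smooth function on $\mathbb S^6$, both to be chosen. For large $r$, set
$$\psi^0=\Big(1-\frac3{dr^2}\Big)n+\frac{Y(n)}{r^2},\qquad\omega^0_e=1+\beta_i+\frac{\gamma(n)}{r^4},\qquad\beta_i=\frac{|\partial_in|^2}6+\frac2{dr^2},$$
where $\omega_e^0$ is evaluated at the midpoint of $e$. Taylor expansion about the midpoint gives
$$t^0_e=1-3\beta_i+O(r^{-4}),\qquad\text{so}\qquad\omega_e^0-(t_e^0)^{-1/3}=O(r^{-4}).\tag{18}$$

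Let $S^0=S(\omega^0)$ and expand $S^0\psi^0$. The terms of order $r^{-2}$ cancel because $2\sum_i\beta_i=6/r^2$. Those of order $r^{-3}$ cancel between the directions $\pm e_i$. In $\mathbb R^7$ we have $(\Delta+6r^{-2})(r^{-2}Y)=r^{-4}\Delta_{\mathbb S}Y$, where $\Delta_{\mathbb S}$ is the componentwise spherical Laplacian. Hence
$$-S^0\psi^0=r^{-4}\big(\Delta_{\mathbb S}Y+2d\gamma n+J(n)\big)+O(r^{-5}),$$
with a smooth $J$ that does not depend on $Y$ or $\gamma$.

The tangential part of $-\Delta_{\mathbb S}$ is a self-adjoint elliptic operator on tangent fields. Its quadratic form is $\int|\nabla Y|^2$. This is positive for $Y\neq0$, since no nonzero constant vector is everywhere tangent. We can thus choose $Y$ to cancel the tangential part of $J$, and then $\gamma$ to cancel the remaining normal part. This gives
$$S^0\psi^0=O(r^{-5}).\tag{19}$$

We now modify both objects near the origin. Let $r_1$ be large. Set $\omega^0_e=1$ when the midpoint of $e$ has $r<r_1$. Set $\psi^0=0$ for $r<r_1$, and then add a fixed unit vector orthogonal to $\mathbb R^7$ at all sites with $r\le r_1+1$. Now $t_e^0>0$ on all edges.

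*Step 2: a Hardy inequality.* Let $v=(\kappa^2+r^2)^{-5/4}$. Direct differentiation in $\mathbb R^7$ gives $-\Delta v\ge\frac{25}4v/(\kappa^2+r^2)$. For a large fixed $\kappa$, the lattice Laplacian satisfies the same inequality with $6.2$ in place of $25/4$.

If $r_1$ is large compared to $\kappa$, then $\sum_y(\omega^0_{xy}-1)v_y\le6.1\,v_x/(\kappa^2+r^2)$. Hence $S^0v\ge0.1\,v/(\kappa^2+r^2)$. Using $2\langle\phi_x,\phi_y\rangle\le|\phi_x|^2v_y/v_x+|\phi_y|^2v_x/v_y$, we get
$$\langle\phi,S^0\phi\rangle\ge c\sum\frac{|\phi|^2}{1+r^2}\tag{20}$$
for $\phi$ finitely supported in $\mathbb Z^7$.

*Step 3: an exact solution.* Let $\Omega\subset\mathbb Z^7$ be a large centered cube. Among $\mathcal H$-valued $\psi$ that equal $\psi^0$ off $\Omega$ and have all $t_e\ge0$, minimize
$$\mathcal E(\psi)=d\sum_{x\in\Omega}|\psi_x|^2-\frac32\sum_{e\text{ meeting }\Omega}t_e^{2/3}.$$
This is a coercive convex function of the Gram matrix of $\psi$, so a minimizer exists.

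The minimizer has all $t_e>0$. Otherwise, moving its Gram matrix towards that of $\psi^0$ would lower $\mathcal E$, because $t^{2/3}$ has infinite slope at zero.

Put $\omega_e=t_e^{-1/3}$ and $S=S(\omega)$. The first variation gives $S\psi=0$ on $\Omega$. Adding a component $\sqrt\tau\,\phi$ in a new direction of $\mathcal H$ changes $\mathcal E$ by $\frac\tau2\langle\phi,S\phi\rangle+o(\tau)$, so $S\succeq0$ on $\Omega$. This extends to all finitely supported functions on $\Omega\times\mathbb Z^{d-7}$: apply it to their $\ell^2$ norms in the last $d-7$ variables and use the Cauchy–Schwarz inequality.

Since $|\psi^0|\le1$ off $\Omega$, identity (17) at a maximum of $|\psi|$ shows that $|\psi|\le1$.

Let $\phi=\psi-\psi^0$. Minimality gives
$$0\ge\mathcal E(\psi)-\mathcal E(\psi^0)=\tfrac12\langle\phi,S^0\phi\rangle+\langle\phi,S^0\psi^0\rangle+\sum_e\Big[\omega^0_e(t_e-t^0_e)-\tfrac32t_e^{2/3}+\tfrac32(t_e^0)^{2/3}\Big].$$
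Each bracket is at least $c(t_e-t_e^0)^2-|\omega^0_e-(t_e^0)^{-1/3}|\,|t_e-t_e^0|$. By (20) and Young's inequality,
$$\sum_e(t_e-t_e^0)^2\le C\sum(1+r^2)|S^0\psi^0|^2+C\sum_e|\omega_e^0-(t_e^0)^{-1/3}|^2.$$
By (18) and (19), both summands on the right are $O(r^{-8})$. The right side is therefore finite on $\mathbb Z^7$, with a bound independent of $\Omega$.

In contrast, $1-t^0_e\ge cr^{-2}$ for large $r$, so $\sum_e(1-t_e^0)^2=\infty$. Hence there is a finite set of edges, independent of $\Omega$, on which $\sum(1-t_e)^2\ge1$. One of these edges has $t_e\le1-c$. Translate one of its endpoints to the origin. If $\Omega$ was chosen large enough, then $S\psi=0$ and $S\succeq0$ on $Q_{R+2}\subset\mathbb Z^d$.

*Step 4: a finite graph.* Let $V_0=Q_{R+1}$, and let $V_1$ be the set of its outer neighbors. Write $S_{00},S_{01},S_{10}$ for the corresponding blocks of $S$. The Perron root of an irreducible nonnegative matrix strictly decreases on passing to a proper principal submatrix, so $S_{00}\succ0$. The matrix
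$$S'=\begin{bmatrix}S_{00}&S_{01}\\S_{10}&S_{10}S_{00}^{-1}S_{01}\end{bmatrix}$$
is positive semidefinite, has a positive diagonal, and satisfies $S'\psi=0$.

To use (16), every nonzero off-diagonal entry must satisfy $S'_{xy}\langle\psi_x,\psi_y\rangle<0$. This already holds unless $x,y\in V_1$. For each such pair with $S'_{xy}\ne0$, choose real $a,b$ with $ab=-S'_{xy}$ and $|a\psi_x|=|b\psi_y|$. We then modify the quadratic form of $S'$ as follows.

- If $a\psi_x+b\psi_y=0$, add $(a\phi_x+b\phi_y)^2$.
- Otherwise, introduce a new vertex $z$ with $\psi_z:=a\psi_x+b\psi_y$, and add $(\phi_z-a\phi_x-b\phi_y)^2$.

Both operations remove the entry at $(x,y)$ and preserve $S'\succeq0$ and $S'\psi=0$. The new entries have the required sign, because
$$a\langle\psi_x,\psi_z\rangle=b\langle\psi_y,\psi_z\rangle=\tfrac12|\psi_z|^2>0.$$

Next, replace $S'$ by $\Sigma S'\Sigma$ and $\psi$ by $\Sigma^{-1}\psi$, where the positive diagonal matrix $\Sigma$ makes all diagonal entries equal to $2d$. Note that $\Sigma$ is the identity on $V_0$.

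Put $B=2dI-S'$. On its nonzero entries define
$$\omega_{xy}=(B_{xy}\langle\psi_x,\psi_y\rangle)^{-1/2},\qquad A_{xy}=B_{xy}/\omega_{xy}.$$
Then (16) holds, so $\bar\lambda/\lambda^*=\omega^{-2}$ for the graph $A$. On the edges inside $V_0$ we have $A_{xy}=1$ and $\omega_e^{-2}=t_e^{2/3}\le1$. Thus $A$ contains $Q_R$ and satisfies (2) with $M=1$. The edge found in Step 3 completes the proof. ∎

## V. Examples

The following two examples limit the rates that one can hope for.

**Example 2.** Let $d=1$, $N=\{-1,0,1\}$, $U=[-1,1]$, $f(v)=\frac12(v-1)^2$, $s=0$ and $H(u)=\operatorname{diag}(u_{y-1}+u_{y+1})$. Then $u^*=0$. On $\Lambda=Q_R$, the argument of Section IV-C applies with
$$\tilde u_x=\frac{\cos(\pi x/2)}{2R+2},\qquad\zeta_x=\frac12-\frac{x\sin(\pi x/2)}{4R+4}.$$
It gives $\bar u_0=1/(2R+2)$. So even on a chain, Assumption 1 does not imply an exponential turnpike.

**Example 3.** Let $A$ be the adjacency matrix of the torus $(\mathbb Z/n\mathbb Z)^d$, with the sign reversed on the edges that cross one hyperplane orthogonal to $e_1$. It contains $Q_R$ with $R\ge n/2-3$, and (2) holds with $M=1$.

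Translations preserve Problem 2 up to conjugation by a diagonal matrix of signs. By uniqueness, the optimal $\omega_e$ depends only on the direction of $e$. The normalization $\sigma(B)=2d$ then reads
$$\omega_1\cos(\pi/n)+\omega_2+\dots+\omega_d=d.$$
Hence $\max_i|\omega_i-1|\ge cn^{-2}$. The exponent in Theorem 4(a) is therefore sharp.

## VI. Discussion

The cyclic problem was proposed in [1] as the static problem behind the turnpike. Theorem 1 confirms this, with (1) as the static problem, for the whole class considered here. The general mechanism is inequality (6), which bounds the squared deviation at a site by the capacity of that site relative to the boundary. This capacity tends to zero exactly when $d\le2$.

Hyperbolicity explains one part of the picture. For the chain of [1], the operator in (12) has the symbol $(4-2\cos k)/3$. Its zeros $e^{\mathrm ik}=2\pm\sqrt3$ are the eigenvalues of the hyperbolic fixed point found there. This operator controls only the length of $\psi$. For a Perron vector the direction of $\psi$ is constant, so nothing else is needed. In general the direction follows a harmonic map, which accounts for both the rate $R^{-2}$ and the role of dimension seven.

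Several questions remain open. The best general pointwise rate for $d=1$ lies between $R^{-1}$ and $R^{-1/2}$, and we do not know whether the logarithmic rate for $d=2$ is sharp. The graphs in Theorem 4(b) use nonlocal connections outside the cube, so we have not shown that Theorem 3 fails for $d\ge7$ with the local boundary data of Problem 1. It would also be useful to extend Theorem 3 to block matrices and to band edges with several maxima.

## References

[1] A. Kaminer, T. Kriecherbauer, L. Grüne, and M. Margaliot, "A turnpike property in an eigenvalue optimization problem," arXiv:2601.13756, 2026.

[2] R. Massas, T. Kriecherbauer, L. Grüne, T. Tuller, and M. Margaliot, "A universal multi-turnpike principle for optimal allocation of translational resources," arXiv:2607.25043, 2026.

[3] A. S. Lewis and M. L. Overton, "Eigenvalue optimization," *Acta Numerica*, vol. 5, 1996.

[4] T. Faulwasser and L. Grüne, "Turnpike properties in optimal control," in *Numerical Control: Part A*. Elsevier, 2022.

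[5] E. Trélat and E. Zuazua, "The turnpike property in finite-dimensional nonlinear optimal control," *J. Diff. Eqns.*, vol. 258, 2015.

[6] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[7] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[8] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Review*, vol. 48, 2006.

[9] L. Schwartz, "Sur une propriété de synthèse spectrale dans les groupes non compacts," *C. R. Acad. Sci. Paris*, vol. 227, 1948.

[10] M. Karpukhin and D. Stern, "Existence of harmonic maps and eigenvalue optimization in higher dimensions," *Invent. Math.*, vol. 236, 2024.

[11] D. Vinokurov, "Maximizing higher eigenvalues in dimensions three and above," arXiv:2506.09328, 2025.

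[12] R. Schoen and K. Uhlenbeck, "Regularity of minimizing harmonic maps into the sphere," *Invent. Math.*, vol. 78, 1984.

[13] W. Jäger and H. Kaul, "Rotationally symmetric harmonic maps from a ball into a sphere and the regularity problem for weak solutions of elliptic systems," *J. Reine Angew. Math.*, vol. 343, 1983.

[14] R. Ignat, L. Nguyen, V. Slastikov, and A. Zarnescu, "Uniqueness of degree-one Ginzburg–Landau vortex in the unit ball in dimensions $N\ge7$," *C. R. Math.*, vol. 356, 2018.

[15] M. Avellaneda and F.-H. Lin, "Compactness methods in the theory of homogenization," *Comm. Pure Appl. Math.*, vol. 40, 1987.

[16] Y. Chen, "The weak solutions to the evolution problems of harmonic maps," *Math. Z.*, vol. 201, 1989.

[17] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[18] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.
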